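# The Duality Gap of Minimum Sum-of-Squared Error Clustering Can Approach 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian relaxation of minimum sum-of-squared error clustering is the bound used by exact column generation methods, and it has been reported to have no duality gap. We show that this holds for all data exactly when there are at most two clusters. We then construct data sets, with many clusters and in high dimension, whose optimum is at least $5/3-\varepsilon$ times the Lagrangian bound. The largest ratio previously known to us was about $1.2157$. On disjoint copies of these data, branch-and-price with branching on pairs and cuts on boundedly many points needs exponentially many nodes to certify even $3/5+\varepsilon$ of the optimum. The constant $5/3$ is asymptotically exact for the class of half-integral solutions that we use. Whether it is the worst case over all data remains open.

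## 1 Introduction.

An exact method for minimum sum-of-squared error clustering (MSSC, or Euclidean $k$-means) must find a good partition and also prove that no better one exists. Peng and Xia [15] do the second part with concavity cuts. The main alternative that they discuss is the Lagrangian relaxation of du Merle, Hansen, Jaumard and Mladenović [9], on which later column generation methods are built [2].

It is stated in [15], with a reference to [9], that this relaxation has no duality gap. The gap is indeed usually zero or very small on benchmark data, but an example in [12] shows that it can be positive. In this paper we ask how large it can be, and whether cutting and branching can close it.

### 1.1 Problem description.

Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$. For $S\subseteq\{1,\dots,n\}$ put
$$w(S)=\min_{\mathbf c}\sum_{i\in S}\|\mathbf a_i-\mathbf c\|^2,\qquad w(\emptyset)=0 .$$
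The minimum is attained at the centroid of $S$.

**Integer program.** We write $s_k$ for the least value of $\sum_j w(S_j)$ over partitions of the data into at most $k$ clusters.

**Lagrangian relaxation.** Dualizing the assignment constraints gives problem (6) of [15]:
$$\ell_k=\max_{\lambda\ge0}\Big\{\sum_{i=1}^n\lambda_i+k\min_S\Big(w(S)-\sum_{i\in S}\lambda_i\Big)\Big\}.\tag{1}$$

**Set partitioning program.** A *fractional $k$-partition* is a family of weights $z_S\ge0$ on the nonempty sets, with
$$\sum_{S\ni i}z_S=1\quad(i=1,\dots,n),\qquad \sum_S z_S\le k .$$
Its cost is $w(z)=\sum_Sz_Sw(S)$. The inner minimum in (1) is at most $0$, so averaging with the weights $z_S$ gives
$$\ell_k\le w(z).\tag{2}$$
By linear programming duality, $\ell_k$ is the least such cost. We measure the duality gap by $s_k/\ell_k$.

**Cuts.** The *trace* of $z$ on a set $T$ gives each nonempty $T'\subseteq T$ the weight $\sum_{S:\,S\cap T=T'}z_S$. We call $z$ *$t$-local* if, whenever $|T|\le t$, its trace on $T$ is a convex combination of partitions of $T$. Such a $z$ satisfies every linear inequality in that trace which is valid for all partitions of $T$. The subset-row cuts [13] on at most $t$ points are examples.

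**Branching.** A *search tree* is a binary tree in which each inner node selects a pair of points. The pair is declared *together* in one child and *apart* in the other. A set $S$ is allowed at a node if, for the decisions above that node, it splits no together pair and contains no apart pair. The *$t$-local bound* of the node is the least cost of a $t$-local fractional $k$-partition that uses only allowed sets, or $+\infty$ if there is none.

### 1.2 Our results.

The ratio $s_k/\ell_k$ is at most an absolute constant. Ahmadian, Norouzi-Fard, Svensson and Ward [1] obtain the factor $6.357+\varepsilon$ against the standard linear relaxation, which is no stronger than (1). Approximation algorithms based on that relaxation have since been improved several times; see [3, 7] for recent work.

Less is known from below. Grandoni, Ostrovsky, Rabani, Schulman and Venkat [12] use two pentagons to reach the ratio $(16+\sqrt5)/15\approx1.2157$. Cohen-Addad, Karthik and Lee [8] prove that MSSC is hard to approximate within $1+1/e-\varepsilon$, about $1.37$, assuming their Johnson coverage hypothesis. Our main result exceeds both numbers and needs no hypothesis.

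Suppose the data points are indexed by the edges of a simple graph on $2k$ vertices. The *star solution* gives weight $1/2$ to the set of edges at each vertex. It is a fractional $k$-partition. Call the graph *$\varepsilon$-balanced* if its average degree is at least $1/\varepsilon$ and at least $1-\varepsilon$ times its maximum degree.

**Theorem 1** *For every $\varepsilon\in(0,1)$ and every integer $t\ge1$ there are $d$, $k$ and a set of $n$ distinct points in $\mathbb R^d$, indexed by the edges of an $\varepsilon$-balanced graph on $2k$ vertices, with the following properties. The star solution is $t$-local and costs at most $n/4$, while*
$$s_\kappa\ \ge\ \Big(1+\frac23\Big(2-\frac\kappa k\Big)^2-\varepsilon\Big)\frac n4\qquad(1\le\kappa\le2k).$$
*In particular, $s_k\ge(5/3-\varepsilon)\,\ell_k$.*

Hence no rounding or dual fitting argument that compares a clustering with $\ell_k$ can prove a ratio below $5/3$. Even $1.9k$ clusters may not suffice to reach the Lagrangian bound for $k$. For exact methods we obtain the following.

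**Theorem 2** *For every $\varepsilon\in(0,1)$ and every integer $t\ge1$ there are a dimension $d$ and a constant $c>0$ such that the following holds for infinitely many $n$. There are $n$ points in $\mathbb R^d$ and a number $k$ of clusters, proportional to $n$, for which every search tree whose leaves all have $t$-local bound at least $(3/5+\varepsilon)s_k$ has at least $2^{cn}$ leaves.*

Several ingredients come from earlier work. Edges of a graph serve as data points in the hardness proof of [5]. Random samples of geometric graphs give integrality gaps in [10], and large girth defeats local inequalities in [4]. Our sampling estimate follows Rudelson and Vershynin [16]. Disjoint copies are a standard way to force large search trees [6]. The new steps are the use of a sparse sample of a Hamming graph as the geometry, and a sharp inequality (Lemma 2) that controls centers placed anywhere in space.

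Section 2 treats cases where the gap is zero or small. In §3 we prove Theorem 1 and a matching upper bound for star solutions. Theorem 2 is proved in §4.

Points of $\mathbb R^d$ are written in bold and $\|\cdot\|$ is the Euclidean norm. We write $x_+=\max(x,0)$ and $[N]=\{1,\dots,N\}$.

## 2 When the gap is zero or small.

**Proposition 1** *If $k\le2$, then $\ell_k=s_k$ for all data. For each $k\ge3$ there are data with $\ell_k<s_k$.*

**Proof:** 1) Assume $n\ge2$ and $\sum_i\mathbf a_i=\mathbf 0$. Put $\mathbf a(S)=\sum_{i\in S}\mathbf a_i$ and $B=s_1-s_2$. Splitting the data into $S$ and its complement lowers the error by
$$\frac{n\|\mathbf a(S)\|^2}{|S|(n-|S|)}\le B .$$
So $\|\mathbf a(S)\|^2/|S|\le B(1-|S|/n)$ for every nonempty $S$. Take $\lambda_i=\|\mathbf a_i\|^2+B/n$. Then
$$w(S)-\sum_{i\in S}\lambda_i=-\frac{\|\mathbf a(S)\|^2}{|S|}-\frac{B|S|}n\ge-B .$$
It follows that $\ell_k\ge s_1+B-kB$, which equals $s_k$ for $k=1,2$.

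2) Let $k\ge3$. Take the $n=k(2k-1)$ sums of two distinct standard unit vectors in $\mathbb R^{2k}$, viewed as the edges of a complete graph. Two edges are at squared distance $2$ if they meet and $4$ otherwise. Thus $w(S)\ge|S|-1$ for nonempty $S$, with equality exactly for stars and triangles. The star solution costs $n-k$.

A partition of that cost would consist of $j$ triangles and $k-j$ stars, for some $j$. After the star centers are removed, at least $k+j$ vertices remain. They span at least $\binom{j+3}2>3j$ edges, which $j$ triangles cannot cover. Hence $s_k>n-k\ge\ell_k$. ∎

On random planar data the gap is also positive, but it is below one percent.

**Proposition 2** *Let the points be independent and uniform in $[0,1]^2$. Almost surely,*
$$\lim_{k\to\infty}\liminf_{n\to\infty}\frac{s_k}{\ell_k}=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{s_k}{\ell_k}=\frac{5\pi}{9\sqrt3}=1.0076\ldots$$

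**Proof:** By the uniform law of large numbers, $s_k/n$ tends to the least mean squared error $e_k$ of a $k$-point quantizer of the square. The hexagon theorem of Fejes Tóth gives $ke_k\to5/(18\sqrt3)$; see [11]. It remains to bound $\ell_k/n$ from both sides by $(1+o(1))/(2\pi k)$.

Take every multiplier equal to $\lambda=1/(\pi k)$. The inner minimum in (1) is then $-\max_{\mathbf c}\sum_i(\lambda-\|\mathbf a_i-\mathbf c\|^2)_+$. By the same law of large numbers,
$$\liminf_{n\to\infty}\frac{\ell_k}n\ge\lambda-\frac{k\pi\lambda^2}2=\frac1{2\pi k}.$$

For the other direction, let $k\ge2$ and define $\rho>0$ by $(1+2\rho)^2=k\pi\rho^2$. Let $\pi\rho^2z_S$ be the area of the set of $\mathbf c\in[-\rho,1+\rho]^2$ whose disc of radius $\rho$ contains exactly the points of $S$. This is a fractional $k$-partition. Measuring errors from $\mathbf c$ gives $w(z)\le n\rho^2/2$, and $\rho^2\sim1/(\pi k)$. ∎

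## 3 Data sets with a gap near 5/3.

### 3.1 Basic idea of the construction.

We place a graph in Euclidean space so that its edges have length $1$ and all other pairs of vertices are at least $\sqrt2$ apart. The data are the midpoints of the edges, so the star solution pays at most $1/4$ per point.

A true clustering has only one center for every two vertices. If the centers sit on vertices and the graph is quasi-random, about a quarter of the edges have no center at either end. It is better to let two adjacent vertices share a center lying between them. The main task is to show that no placement does appreciably better than such sharing.

### 3.2 The graph.

The *Hamming graph* has vertex set $[N]^r$, and two words are adjacent if they differ in exactly one coordinate. A set of words *varies* in a coordinate if it is not constant there.

**Lemma 1** *For every $\eta\in(0,1)$ and every integer $L\ge3$, some Hamming graph has a nonempty induced subgraph $G=(V,E)$, with $|V|$ even, such that*

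(i) *every nonempty $X\subseteq V$ with $|X|\le L$ varies in at least $|X|-1$ coordinates;*

(ii) *$G$ is $\eta$-balanced and $|V|\le\eta|E|$;*

(iii) *every $U\subseteq V$ spans at least $\big((|U|/|V|)^2-\eta\big)|E|$ edges.*

**Proof:** Fix $\gamma=\eta^2/200$, $N=\lceil1/\gamma\rceil+1$ and $m=\gamma^{-2}$, and let $r\to\infty$. The Hamming graph has $h=N^r$ vertices and degree $\Delta=r(N-1)$. Form $V_0$ by keeping each vertex independently with probability $q=m/\Delta$. Put $\nu=qh$, so that $\nu\to\infty$.

1) *Splitting the spectrum.* The adjacency matrix $A$ of the Hamming graph has the eigenvalues $\Delta-Nj$ for $0\le j\le r$. The largest is simple, and the smallest is $-r\ge-\gamma\Delta$. Write
$$A=\frac\Delta hJ+A_++R .$$
Here $J$ is the all-ones matrix, $A_+\succeq0$ is the part of $A$ with eigenvalues in $(\gamma\Delta,\Delta)$, and $R$ is the part with eigenvalues in $[-\gamma\Delta,\gamma\Delta]$.

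The diagonal entries of $A^2$ equal $\Delta$ and $R^2\preceq A^2$, so each column of $R$ has length at most $\sqrt\Delta$. Also $0\preceq A-R\preceq A^2/(\gamma\Delta)$ and $A$ has zero diagonal. Hence $|R_{vv}|\le1/\gamma$.

2) *Sampling the matrix $R$.* For a matrix $M$ with rows $M_v$ let
$$|M|_*=\max_{y_j=\pm1}\sum_v|M_vy| .$$
This norm is unchanged by transposition and does not increase on submatrices. Keep each row independently with probability $q$. Let $X$ be the set of rows kept and $\xi_v$ its indicators, and let $\epsilon_v$ be independent random signs. Then
$$\begin{aligned}
\mathbb E\,|M[X,\cdot]|_*&\le q|M|_*+2\,\mathbb E\max_y\sum_v\epsilon_v\xi_v|M_vy|\\
&\le q|M|_*+2\,\mathbb E\max_y\sum_v\epsilon_v\xi_vM_vy\\
&\le q|M|_*+2\sqrt q\sum_j\|\text{column }j\text{ of }M\| .
\end{aligned}$$
The first step is symmetrization. The second is the contraction principle: applying a $1$-Lipschitz function to each term does not increase the expected maximum of a sum with random signs [14, Chapter 4]. The third is the Cauchy–Schwarz inequality in each column.

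Let $X,Y$ be independent copies of $V_0$. Apply this bound to the rows and then to the columns of $R$, and use $|R|_*\le h\gamma\Delta$. We get
$$\mathbb E\,|R[X,Y]|_*\le q^2h\gamma\Delta+4q^{3/2}h\sqrt\Delta=\nu(\gamma m+4\sqrt m)=5\gamma m\nu .$$

Now put $Z=\max_{U\subseteq V_0}|1_U^TR\,1_U|$. For a uniformly random set $W$ of vertices, the off-diagonal part of $1_U^TR\,1_U$ equals $4\,\mathbb E_W\,1_{U\cap W}^TR\,1_{U\setminus W}$. Given $W$, the pair $(V_0\cap W,V_0\setminus W)$ has the same law as $(X\cap W,Y\setminus W)$. Therefore
$$\mathbb EZ\le\nu/\gamma+4\,\mathbb E\,|R[X,Y]|_*\le21\gamma m\nu .$$
So $Z\le84\gamma m\nu$ with probability at least $3/4$.

3) *Deleting vertices.* Call a set of $j$ words *crowded* if $2\le j\le L$ and it varies in at most $j-2$ coordinates. To specify one, choose a member, then $j-2$ coordinates, then the other members. So there are at most $h\,r^{j-2}N^{L^2}$ crowded $j$-sets. Each lies in $V_0$ with probability $q^j$, and $q=O(1/r)$. The expected number of crowded sets in $V_0$ is thus $O(\nu/r)$, and with probability $1-o(1)$ they cover $o(\nu)$ vertices.

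By Chebyshev's inequality, a vertex has more than $(1+\sqrt\gamma)m$ neighbors in $V_0$ with probability at most $1/(\gamma m)=\gamma$. With probability at least $3/4$, the set $V_0$ contains at most $4\gamma\nu$ such vertices.

The numbers of vertices and edges in $V_0$ have means $\nu$ and $m\nu/2$, and variances $O(\nu)$. With probability $1-o(1)$ both are within a factor $1+o(1)$ of their means.

For large $r$, fix a sample with all these properties. Delete the vertices of crowded sets, the vertices of large degree, and one more vertex if parity requires it. The remaining graph $G$ satisfies (i), and
$$(1-5\gamma)\nu\le|V|\le(1+\gamma)\nu,\qquad 2|E|\le(1+\gamma)m\nu .$$

4) *Counting edges.* If $U\subseteq V$ spans $e(U)$ edges, then
$$2e(U)=1_U^TA\,1_U\ge\frac m\nu|U|^2-Z\ge m\nu\Big(\frac{|U|^2}{|V|^2}-94\gamma\Big).$$
This gives (iii), since $95\gamma\le\eta$. Taking $U=V$ shows that the average degree is at least $(1-95\gamma)m\ge2/\eta$. The maximum degree is at most $(1+\sqrt\gamma)m$, and $95\gamma+\sqrt\gamma\le\eta$. This gives (ii). ∎

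A *subcube of dimension $j$* is obtained by fixing all but $j$ coordinates.

**Corollary 1** *The graph $G$ has no cycle of length at most $L$. A subcube of dimension $j\le L-2$ contains at most $j+1$ vertices of $G$, and they induce a forest.*

**Proof:** A coordinate that varies on a cycle changes at least twice along it. So a cycle of length $l\ge3$ varies in at most $\lfloor l/2\rfloor\le l-2$ coordinates. Any $j+2$ vertices of the subcube vary in at most $j$ coordinates. Both claims now follow from (i). ∎

### 3.3 The effect of one center.

Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard unit vectors of $\mathbb R^N$. Map a word $u$ to
$$\mathbf x_u=2^{-1/2}(\mathbf e_{u_1},\dots,\mathbf e_{u_r})\in\mathbb R^{rN}.$$
Then $\|\mathbf x_u-\mathbf x_v\|^2$ is the number of coordinates in which $u$ and $v$ differ. Our data are the midpoints
$$\mathbf a_{uv}=\tfrac12(\mathbf x_u+\mathbf x_v)\qquad(uv\in E),$$
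which are distinct. For a point $\mathbf c$ write $\rho_u=\|\mathbf x_u-\mathbf c\|$. The parallelogram law gives
$$\|\mathbf a_{uv}-\mathbf c\|^2=\tfrac12(\rho_u^2+\rho_v^2)-\tfrac14 .\tag{3}$$

Define
$$\psi(\rho)=(1-\rho)_+^2\,(1+2\rho).$$
We regard $\psi(\rho_u)$ as the share of the center $\mathbf c$ that the vertex $u$ receives. Note that $\psi(\rho)+\psi(1-\rho)=1$ on $[0,1]$, so a center lying on an edge gives its two ends a total share of $1$. The next lemma shows that no position gives more.

**Lemma 2** *If $Q\subseteq V$ induces a forest, then $\sum_{u\in Q}\psi(\rho_u)\le1$ for every $\mathbf c$.*

**Proof:** Discard the vertices with $\rho_u\ge1$, and assume that some remain. Put $p_u=1-\rho_u\in(0,1]$ and $P=\sum_up_u$. Let $\alpha$ be the largest weight, and put $\beta=P-\alpha$ and $\delta=1-P$. We write $\sum'$ for a sum that omits one fixed vertex of weight $\alpha$.

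Root the forest so that this vertex is a root, and charge each edge to its child. This gives $\sum_{uv\text{ edge}}p_up_v\le\alpha\beta$. Squared distances are $1$ on edges and at least $2$ otherwise. Comparing $\mathbf c$ with the weighted centroid, we get
$$\sum_up_u\rho_u^2\ \ge\ \frac1P\sum_{\{u,v\}}p_up_v\|\mathbf x_u-\mathbf x_v\|^2\ \ge\ \frac1P\Big(P^2-\sum_up_u^2-\alpha\beta\Big).$$
Since $\alpha^2+\alpha\beta=\alpha P$, this says
$$\sum_up_u(1-\rho_u^2)\le\alpha+\frac1P{\sum}'p_u^2 .$$
Now $\psi(\rho_u)=3p_u(1-\rho_u^2)-3p_u^2+p_u^3$. Hence
$$\sum_u\psi(\rho_u)\le1-(1-\alpha)^3+{\sum}'p_u^2\Big(p_u+\frac{3\delta}P\Big).\tag{4}$$

If the last sum has no positive term, we are done. Otherwise put $\mu=\min(\alpha,\beta)$. Every weight in that sum is at most $\mu$, so $\mu+3\delta/P>0$, and the sum is at most $\beta^2(\beta+3\delta/P)$. Using $1-\alpha=\beta+\delta$, we compute
$$(1-\alpha)^3-\beta^2\Big(\beta+\frac{3\delta}P\Big)=\delta^2\Big(\frac{3\alpha\beta}P+\delta\Big).$$
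It suffices to show that the last factor is nonnegative. From $3(P-1)/P<\mu\le1$ we get $P<3/2$, and so $-\delta<\mu P/3<\mu/2$. On the other hand, $3\alpha\beta/P\ge3\mu/2$. Thus the right side of (4) is at most $1$. ∎

A center could be close to a midpoint without being close to either end of the edge. We show next that this happens for only a few edges.

**Lemma 3** *Let $0<\theta<1/2$ and $L\ge4/\theta^2+4$. For every point $\mathbf c$ there is a function $\sigma_{\mathbf c}:V\to[0,1]$ with $\sum_u\psi(\sigma_{\mathbf c}(u))\le1$ such that all but at most $L$ edges $uv$ satisfy*
$$\|\mathbf a_{uv}-\mathbf c\|^2\ge\tfrac14+\min\{\sigma_{\mathbf c}(u),\sigma_{\mathbf c}(v)\}^2-3\theta .\tag{5}$$

**Proof:** Split $\mathbf c$ into blocks $\mathbf c^1,\dots,\mathbf c^r\in\mathbb R^N$ and put $g_i(j)=\|\mathbf c^i-2^{-1/2}\mathbf e_j\|^2$. Then $\rho_u^2=\sum_ig_i(u_i)$. Choose a word $o\in[N]^r$, not necessarily in $V$, such that each $o_i$ minimizes $g_i$.

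If $\rho_o^2>2$, then (3) shows that $\sigma_{\mathbf c}\equiv1$ works. Assume $\rho_o^2\le2$ and let
$$I=\{i:g_i(o_i)>\theta^2\}.$$
Then $|I|\le2/\theta^2$, so $2|I|+4\le L$. For $i\notin I$ and $j\ne o_i$, the triangle inequality gives
$$g_i(j)-g_i(o_i)\ge(1-\theta)^2-\theta^2=1-2\theta .\tag{6}$$

Let the *level* of a vertex be the number of coordinates outside $I$ in which it differs from $o$. Put $\sigma_{\mathbf c}(u)=\min(1,\rho_u)$ on level $0$, and $\sigma_{\mathbf c}(u)=1$ elsewhere. By Corollary 1, level $0$ induces a forest. Lemma 2 then gives $\sum_u\psi(\sigma_{\mathbf c}(u))\le1$.

The levels of adjacent vertices differ by at most one, so there are three kinds of edges.

1) *The vertex $u$ has level $0$ and $v$ has level $1$.* By (6), $\rho_v^2\ge\rho_u^2+1-2\theta$. So (3) is at least $1/4+\rho_u^2-\theta$, and (5) holds.

2) *The levels sum to at least $3$.* By (6), $\rho_u^2+\rho_v^2\ge3(1-2\theta)$. So (3) is at least $5/4-3\theta$, and (5) holds.

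3) *Both levels are $0$, or both are $1$.* We show that there are fewer than $L$ such edges. If both ends have level $1$, they differ from $o$ in the same coordinate outside $I$, since otherwise they would not be adjacent. Suppose that $|I|+2$ different coordinates arose in this way. Taking one edge for each would give $2|I|+4$ distinct vertices that vary in at most $2|I|+2$ coordinates, contrary to (i). Hence all edges of this kind lie in one subcube of dimension at most $2|I|+1$. By Corollary 1 they form a forest on fewer than $L$ vertices. ∎

### 3.4 Proof of Theorem 1.

Given $\varepsilon$ and $t$, set
$$\theta=\frac\varepsilon{24},\qquad L=\max\big\{t,\lceil4/\theta^2\rceil+4\big\},\qquad\eta=\frac\varepsilon{24L}.$$
Take $G$ from Lemma 1 and the data from §3.3. Put $n=|E|$ and $k=|V|/2$. The graph is $\varepsilon$-balanced because $\eta\le\varepsilon$.

We prove the lower bound for truncated distances, since this form is needed in §4.

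**Proposition 3** *For every set $C$ of $\kappa$ points with $0\le\kappa\le3k$,*
$$\sum_{uv\in E}\min\Big\{\frac54,\operatorname{dist}(\mathbf a_{uv},C)^2\Big\}\ge\Big(1+\frac23\Big(2-\frac\kappa k\Big)_+^2-\varepsilon\Big)\frac n4 .$$

**Proof:** Put $\sigma(u)=\min_{\mathbf c\in C}\sigma_{\mathbf c}(u)$, with $\sigma\equiv1$ if $C$ is empty. By Lemma 3,
$$\sum_u\psi(\sigma(u))\le\kappa .\tag{7}$$
At most $\kappa L\le\frac32\eta Ln$ edges violate (5) for some center. Each other edge contributes at least $1/4+\min\{\sigma(u),\sigma(v)\}^2-3\theta$, and this expression never exceeds $5/4$. So the left side, divided by $n$, is at least
$$\frac14+\frac1n\sum_{uv\in E}\min\{\sigma(u),\sigma(v)\}^2-3\theta-2\eta L .\tag{8}$$

Let $f(x)$ be the fraction of vertices with $\sigma(u)>x$. Applying (iii) to each of these vertex sets gives
$$\frac1n\sum_{uv\in E}\min\{\sigma(u),\sigma(v)\}^2\ge\int_0^12xf(x)^2\,dx-\eta .$$
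Since $\psi(\rho)=1-\int_0^\rho6x(1-x)\,dx$ on $[0,1]$, inequality (7) says
$$\int_0^16x(1-x)f(x)\,dx\ge1-\frac\kappa{2k}.$$
By the Cauchy–Schwarz inequality,
$$\Big(1-\frac\kappa{2k}\Big)_+^2\le\int_0^118x(1-x)^2\,dx\int_0^12xf(x)^2\,dx=\frac32\int_0^12xf(x)^2\,dx .$$
Hence (8) is at least $\frac14+\frac16(2-\kappa/k)_+^2-3\theta-3\eta L$. Finally, $3\theta+3\eta L=\varepsilon/4$. ∎

This proves the bound on $s_\kappa$ in Theorem 1.

Every point in the star of $u$ is at distance $1/2$ from $\mathbf x_u$. So the star solution costs at most $n/4$, and $\ell_k\le n/4$ by (2).

To check locality, let $T$ be a set of at most $t$ edges. By Corollary 1 it is a forest, so its vertices can be properly colored with two colors. The stars of either color, intersected with $T$, form a partition of $T$. The trace of the star solution is the average of these two partitions. This completes the proof of Theorem 1. ∎

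### 3.5 A matching upper bound for star solutions.

No other placement of the data, and no other balanced graph, improves on $5/3$ once a vanishing fraction of extra clusters is allowed.

**Proposition 4** *Let arbitrary data be indexed by the edges of an $\varepsilon$-balanced graph on $2k$ vertices, and let $z$ be the star solution. Then $s_\kappa\le\frac53w(z)$ for $\kappa=\lceil(1+2\varepsilon)k\rceil$.*

**Proof:** Let $D$ be the maximum degree. By Vizing's theorem the edges split into $D+1$ matchings. Exchanges along alternating paths make their sizes differ by at most one. Since $n\ge(1-\varepsilon)kD$ and $D\ge1/\varepsilon$, each matching then has at least $\lfloor(1-2\varepsilon)k\rfloor$ edges.

Let $S_u$ be the star of $u$ and $\mathbf c_u$ its centroid; isolated vertices are ignored. Choose one of the matchings uniformly. For each of its edges $uu'$, independently, draw $y_u$ uniformly from $[0,1]$ and set $y_{u'}=1-y_u$. Give $u$ and $u'$ the common center $(1-y_u)\mathbf c_u+y_u\mathbf c_{u'}$. For an unmatched vertex $u$, put $u'=u$, draw $y_u$ independently and uniformly, and use the center $\mathbf c_u$. There are at most $\kappa$ centers.

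Assign each point to the center of the end with the smaller value of $y$. The expected error of $\mathbf a_{uv}$ is
$$\int_0^1(1-y)\,\|\mathbf a_{uv}-\mathbf c_u-y(\mathbf c_{u'}-\mathbf c_u)\|^2\,dy$$
plus the same term for $v$. If $v\ne u'$, this holds by independence. If $v=u'$, it follows by substituting $1-y$ for $y$ in the second integral.

Sum the terms for $u$ over $S_u$. Since $\mathbf c_u$ is the centroid, the result is
$$\tfrac12w(S_u)+\tfrac1{12}|S_u|\,\|\mathbf c_u-\mathbf c_{u'}\|^2 .$$
Each edge lies in the chosen matching with probability $1/(D+1)$, and $|S_u|\le D$. So the expected total error is at most
$$w(z)+\frac16\sum_{uv}\|\mathbf c_u-\mathbf c_v\|^2\le w(z)+\frac13\sum_{uv}\big(\|\mathbf a_{uv}-\mathbf c_u\|^2+\|\mathbf a_{uv}-\mathbf c_v\|^2\big)=\frac53w(z).\qquad∎$$

For this same $\kappa$ and small $\varepsilon$, the data of Theorem 1 have $s_\kappa\ge(5/3-O(\varepsilon))\,w(z)$. The two bounds therefore meet as $\varepsilon\to0$.

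## 4 Cuts and branching.

We now prove Theorem 2.

1) *The instance.* Take the data of §3.4 for $t$ and $\varepsilon'=\varepsilon/2$. Denote their parameters by $n_0$ and $k_0$, and their one-cluster error by $\tau$. By (ii), $n_0>k_0\ge2$. Place $M$ translates in the same space, so that points of different copies are more than $3$ apart. Put $n=Mn_0$ and $k=Mk_0$.

2) *The optimum.* Consider any $k$ centers. Each is within squared distance $5/4$ of at most one copy. Let $\kappa_j$ be the number that are this close to copy $j$. The convex function $1+\frac23(2-x)_+^2$ lies above its tangent $3-4x/3$ at $x=1$. By Proposition 3, the error on copy $j$ is at least
$$\Big(3-\frac{4\kappa_j}{3k_0}-\varepsilon'\Big)\frac{n_0}4 .$$
This also holds for $\kappa_j>3k_0$, where it is negative. Summing over the copies gives $s_k\ge(5/3-\varepsilon')n/4$.

3) *A random path in the tree.* Given a search tree, walk down from the root, starting with every copy *free*. At each inner node, act on its pair as follows.

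- If the points lie in different copies, take the child *apart*.
- If they lie in one free copy, choose the child by a fair coin. Fix, by some deterministic rule, a partition of that copy into at most $k_0$ clusters that agrees with the choice. The copy is now *fixed*.
- If they lie in one fixed copy, follow its partition.

Suppose the walk ends at a leaf with $b$ fixed copies. Different sequences of coin tosses end at different leaves, so this leaf is reached with probability $2^{-b}$.

4) *The bound at the leaf.* Use the chosen partitions on the fixed copies and the star solutions on the free ones. This is a fractional $k$-partition, and all its sets are allowed at the leaf. It is $t$-local, because the convex combinations for the separate copies can be combined independently. Its cost is at most $n/4+b\tau$.

Put $c=\varepsilon'/(4\tau)$. If $b\le cn$, the bound at the leaf is at most
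$$(1+\varepsilon')\frac n4\le\frac{1+\varepsilon'}{5/3-\varepsilon'}\,s_k<\Big(\frac35+\varepsilon\Big)s_k .$$
So if all leaves have bound at least $(3/5+\varepsilon)s_k$, every leaf is reached with probability less than $2^{-cn}$. The tree then has at least $2^{cn}$ leaves. ∎

## 5 Conclusion

The Lagrangian bound for MSSC is exact for two clusters, and it is asymptotically within one percent of the optimum on uniform planar data. In the worst case it can be as low as $3/5+\varepsilon$ of the optimum. Cuts on boundedly many points, combined with subexponentially many branchings on pairs, do not remove this loss.

Our examples need large $k$ and $d$, and we have not improved the general upper bound on $s_k/\ell_k$. Proposition 4 shows that $5/3$ is the asymptotically exact constant for star solutions of balanced graphs. We leave open whether $s_k\le\frac53\ell_k$ holds for all data.
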